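# A SQUARE-ROOT LAW FOR MISALIGNED PCA: THE SHARP PHASE TRANSITION FOR SUBLINEAR DELAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principal Component Analysis (PCA) degrades when every sample carries its own unknown circular delay. For a white signal, a fixed number $D$ of equally likely delays, and $n$ samples of dimension $p\approx cn$, it needs a signal-to-noise ratio (SNR) of $D\sqrt c$. We show that any SNR above $\sqrt{Dc}$ suffices for a different spectral method. More generally, in the Gaussian rank-1 model we find the exact SNR at which the sample covariance begins to reveal the signal. The formula covers signals with a continuous limiting power spectrum and a bounded Gram matrix of shifts. The delays are independent, with a fixed law or with a fixed profile stretched over $D=o(p)$ values. Above the threshold, a polynomial-time algorithm correlates with a shift of the signal, and it is consistent if $D\to\infty$. Below it, for signals with random Fourier phases, every function of the sample covariance fails, and so does every low-degree polynomial of the raw data. For fixed $D$ and small $c$, every estimator fails.

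## 1. INTRODUCTION

PCA is the standard way to extract a low-dimensional signal from noisy high-dimensional samples. For aligned samples its limits are well understood. If the ratio of dimension to sample size tends to $c$, the leading eigenvector is informative exactly when the SNR exceeds $\sqrt c$ [2, 3].

Tibau-Puig, Wiesel, Nadakuditi and Hero [1] studied samples with unknown delays, which arise in gene expression time series. They showed that the PCA threshold becomes $\sqrt c/\gamma$, where $\gamma$ depends on the delay histogram and on the signal autocorrelation. They also proposed a combinatorial estimator, MisPCA, and an alternating heuristic that beat PCA in most of their simulations. Their aim was to find the least SNR at which the signal can be estimated from the sample covariance. Their theorem settles this for the leading eigenvector only, and leaves open what other tractable methods can achieve.

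Related models have since been studied under the name multi-reference alignment. Abbe et al. [4] connect a spectral method with the spiked covariance model, and their threshold is again governed by the probability of the most likely shift. Aizenbud, Landa and Shkolnisky [5] treat random amplitudes and uniform shifts through fourth moments, obtaining rates but no sharp transition. Romanov, Bendory and Ordentlich [6] find a transition at logarithmic SNR for constant amplitudes, using an exponential-time estimator. To our knowledge, the optimal threshold for the model of [1] was not known even for two delays.

In this paper we determine that threshold when the number $D$ of delays is $o(p)$, under the assumptions of Section 2. It equals $\sqrt c/\Gamma$, where $\Gamma^2$ is obtained from the formula for $\gamma$ by replacing the delay law and the signal autocorrelation with their own autocorrelations. The cost of $D$ uniform delays thus drops from order $D$ to order $\sqrt D$. We first reach the threshold in polynomial time, by averaging the covariance over alignments instead of maximizing over them. We then prove matching lower bounds for signals with random phases.

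Several ingredients are borrowed. Averaging a covariance over a symmetry group is classical [7], although our data are not invariant under the shifts we use. The correction terms in our matrices are of the kind produced by linearized message passing [8, 9, 10, 11]. We analyze them with the two-sided inequality of [9], the Fock space factorization behind Lehner's formula [12], and a comparison of Wishart and Wigner matrices as in [13]. The lower bounds use the second moment method [14], a reduction from recovery to testing in the spirit of [17], and the cumulant bound of [15]. Sharp low-degree estimation thresholds for other models appear in [16].

Section 2 states the model and Section 3 the algorithms. Section 4 contains the theorems, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

We write $\lambda_1(M)$ and $v_1(M)$ for the top eigenvalue and a top unit eigenvector of $M$. The unitary discrete Fourier transform of $x$ is $\hat x$, and $\omega_j=2\pi j/p$. The circular shift $C_m$ multiplies $\hat x_j$ by $e^{-\mathrm im\omega_j}$. Integrals over the circle use the measure $d\omega/2\pi$. "Whp" means with probability tending to one. Constants, including those in $O(\cdot)$ and $\asymp$, never depend on $n$.

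## 2. PROBLEM FORMULATION

We observe
$$x_i=a_iC_{d_i}h+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $h\in\mathbb R^p$ is a unit vector, $a_i\sim N(0,\theta)$ and $\epsilon_i\sim N(0,I_p)$, so $\theta$ is the SNR. The delays $d_i$ have law $s$ on $\{0,\dots,D-1\}$, and all these variables are independent. This is the model of [1] with random delays and $D=d_{\max}+1$. We let $p/n\to c\in(0,\infty)$ in one of two regimes.

- **(F) Fixed delays.** $D$ and $s$ are fixed and arbitrary.
- **(G) Growing delays.** $D\to\infty$, $D=o(p)$, and $s_\ell=\int_{\ell/D}^{(\ell+1)/D}\psi(x)\,dx$ for a fixed probability density $\psi$ of bounded variation on $[0,1]$.

Let $f\ge0$ be an even continuous function on the circle with $\int f=1$. Put $f_j=f(\omega_j)$ and $r(m)=\int fe^{\mathrm im\omega}$. A sequence of signals *has spectrum $f$* if $h^TC_mh\to r(m)$ for each fixed $m$, and the Gram matrix of $h,C_1h,\dots,C_{D-1}h$ has bounded norm. The second condition is automatic in (F). The signal is *white* if $f=1$.

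Lower bounds are proved for the *random-phase signal*
$$\hat h_j=\overline{\hat h_{-j}}=\sqrt{f_j/Z}\;e^{\mathrm i\varphi_j},\qquad 0<j<p/2. \tag{2}$$
The $\varphi_j$ are independent and uniform, the remaining coefficients are zero, and $Z\sim p$ makes $\|h\|=1$. All realizations have the same autocorrelation, and all have spectrum $f$.

As in [1], the aligned covariance is $S(\tau)=\frac1n\sum_iC_{\tau_i}^Tx_ix_i^TC_{\tau_i}$, and $S=S(0)$ is the sample covariance. We consider two tasks. The first is dimension reduction: find a subspace of dimension $o(p)$ that holds a positive fraction of the energy of $h$. The second is estimation, where a unit vector $u$ is judged by
$$\operatorname{ov}(u)=\max_m|\langle u,C_mh\rangle|.$$

## 3. ALGORITHMS

MisPCA maximizes $\lambda_1(S(\tau))$ over $\tau$. If we instead average $S(\tau)$ over $\tau_i\sim s$, we obtain $\mathcal T(S)$, where
$$\mathcal T(B)=\sum_\ell s_\ell\,C_\ell^TBC_\ell .$$
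In Fourier coordinates, $\mathcal T$ multiplies entry $(j,k)$ by $\hat s(\omega_j-\omega_k)$, with $\hat s(\omega)=\sum_\ell s_\ell e^{\mathrm i\ell\omega}$.

Heuristically, for a white signal and uniform delays, averaging keeps the top spike at $\theta/D$ while the noise behaves as if there were $nD$ samples. This suggests the condition $\theta/D>\sqrt{c/D}$.

### 3.1. Dimension reduction

**Fixed delays, parameters $(t,f,s)$.** Let $F$ be the circulant matrix with eigenvalues $f_j$. Let $Y$ be the $p\times nD$ matrix whose column $(i,\ell)$ is $\sqrt{ts_\ell/n}\,F^{1/2}C_\ell^Tx_i$, so that $YY^T=tF^{1/2}\mathcal T(S)F^{1/2}$. Set
$$M=\begin{pmatrix}-tF&Y\\Y^T&-I_n\otimes N\end{pmatrix},\qquad N_{\ell\ell'}=\frac tn\sqrt{s_\ell s_{\ell'}}\operatorname{tr}(FC_{\ell-\ell'}). \tag{3}$$
Let $u$ consist of the first $p$ coordinates of $v_1(M)$. Output the span of the vectors $C_mF^{1/2}u$, $|m|<2D$.

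Multiplying the data matrix on the right by an orthogonal matrix does not affect $u$. The output can therefore be computed from $S$.

**Growing delays, parameters $(t,\psi,K,J)$.** Cut the frequencies $0<j<p/2$ into consecutive blocks of size $b=\lceil Kp/D\rceil$, discarding the remainder. For a block $B$, let $S_B$ be the corresponding principal submatrix of $S$ in Fourier coordinates. Set
$$M_B=t\,\mathcal T(S_B-I)-\operatorname{diag}\Big(\frac{t^2}n\sum_{k\in B}|\hat s(\omega_j-\omega_k)|^2\Big)_{j\in B}. \tag{4}$$
Let $\mathcal V_B$ be the complex span of $C_{\lfloor lD/J\rfloor}v_1(M_B)$, $|l|\le J$. Output the space of real vectors whose Fourier transform lies in $\mathcal V_B$ on each block and vanishes elsewhere in $[0,p/2]$.

**Unknown parameters.** In each regime, fix a dense list of rationally described parameter values. We list $t/\sqrt D$ in place of $t$, and use the uniform norm for $f$ and the $L^2$ norm for $\psi$. Arrange that entry number $l$ has $J\le l$ and description length $O(l)$.

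Run the first $L=\lceil\log(p/D)\rceil$ entries, and let $\widehat P$ project onto the sum of their outputs. Its rank is $O(L^2D)=o(p)$. It requires no knowledge of $\theta$, $f$ or $s$.

### 3.2. Signal estimation

Hold out disjoint sets of samples $I_1,I_2$ of size $n'$, where $n'=\lceil n/\log n\rceil$ in (F) and $n'=\lceil n/\log D\rceil$ in (G). Run Section 3.1 on the other samples. Let $S_2(\tau)$ be the aligned covariance of $I_2$.

In (F), the candidates are the normalized vectors $C_mF^{1/2}u$, $|m|<2D$, from all $L$ runs. The estimate $h^{\rm est}$ is the candidate $v$ that maximizes $v^TS_2(0)v$.

In (G), do the following for the projector $P$ of each run, each $j\in I_1$, and each $0\le k<D$.

1. Form the template $y=PC_k^Tx_j$.
2. Align each $i\in I_2$ by $\tau_i=\arg\max_{0\le\ell<D}|\langle C_\ell y,x_i\rangle|$, as in the alternating method of [1].
3. Let $Q$ project onto the top $\lceil\log D\rceil$ eigenvectors of $S_2(\tau)$. Add the normalized vectors $QC_{\tau_i}^Tx_i$, $i\in I_2$, to the candidates.

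The estimate $h^{\rm est}$ is the candidate that maximizes
$$\mathcal J(v)=\frac1{n'}\sum_{i\in I_2}\max_{|\ell|<2D}\langle C_\ell v,x_i\rangle^2 .$$
All these procedures run in polynomial time.

## 4. THE PHASE TRANSITION OF THE MISALIGNED COVARIANCE

Let $R=[r(\ell-\ell')]_{0\le\ell,\ell'<D}$. The PCA threshold of [1] is $\sqrt c/\gamma$, where
$$\gamma=\lambda_1\big(\operatorname{diag}(s)^{1/2}R\operatorname{diag}(s)^{1/2}\big).$$
For $|m|,|m'|<D$, define
$$w_m=\sum_\ell s_\ell s_{\ell+m},\qquad W=\operatorname{diag}(w),\qquad R^{(2)}_{mm'}=\int f^2e^{\mathrm i(m-m')\omega}.$$
Thus $w$ is the law of the difference of two delays, and $R^{(2)}$ is the autocorrelation matrix of $r$. The quantity that replaces $\gamma$ is
$$\Gamma=\lambda_1\big(W^{1/2}R^{(2)}W^{1/2}\big)^{1/2}. \tag{5}$$
One always has $\Gamma\ge\gamma$ (Lemma A.1). All three theorems assume (F) or (G), $p/n\to c$, and
$$\theta\,\Gamma/\sqrt c\to\beta\in(0,\infty). \tag{6}$$

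**Theorem 4.1.**

*(a) Let $\beta>1$ and let $h$ have spectrum $f$. There is $\delta>0$ such that $\|\widehat Ph\|^2\ge\delta$ whp.*

*(b) Let $\beta<1$ and let $h$ be the signal (2). Let $P$ be any orthogonal projector that is a function of $S$, possibly randomized, with rank bounded by a sequence that is $o(p)$. Then $\max_m\|PC_mh\|\to0$ in probability.*

The proof is in Appendices A.2, A.3 and A.5. Part (b) allows unlimited computation and knowledge of $\theta$, $f$ and $s$. Taking rank one shows that every estimator $u$ based on $S$ has $\operatorname{ov}(u)\to0$.

Above the same threshold, the signal itself can be estimated efficiently.

**Theorem 4.2.** *Let $\beta>1$ and let $h$ have spectrum $f$. In regime (F), $\operatorname{ov}(h^{\rm est})\ge\delta$ whp for some $\delta>0$. In regime (G), $\operatorname{ov}(h^{\rm est})\to1$ in probability.*

The proof is in Appendix A.4. Since (1) is a mixture model, $S$ is not a sufficient statistic, and the raw data might allow a lower threshold. The last theorem limits this possibility.

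**Theorem 4.3.** *Let $\beta<1$ and let $h$ be the signal (2).*

*(a) Let $\Phi$ be a $p\times p$ matrix whose entries are polynomials in $x_1,\dots,x_n$ of degree at most $k=o\big((p/D)^{1/12}\big)$. Then, uniformly in $\Phi$,*
$$E[h^T\Phi h]\le O(p^{-1/2})\,\big(E\|\Phi\|_F^2\big)^{1/2}. \tag{7}$$

*(b) In regime (F) there is $c_0(s,f)>0$ such that, for $c\le c_0$, Theorem 4.1(b) holds for arbitrary functions $P$ of $x_1,\dots,x_n$.*

The proof is in Appendices A.6 and A.7. The identity matrix, which ignores the data, already attains the order $p^{-1/2}$ in (7). For $\beta>1$, the projector $\widehat P$ exceeds this order by an unbounded factor.

Low-degree bounds are standard evidence of computational hardness [15], but they do not prove it for all polynomial-time algorithms. Some restriction on the estimator is necessary in (G), because exhaustive MisPCA is then consistent for every $\beta>0$ (see the end of Appendix A.4).

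## 5. EXAMPLES

The table lists both thresholds in units of $\sqrt c$. The last row gives asymptotic equivalents.

| Signal and delays | PCA formula $1/\gamma$ | Threshold $1/\Gamma$ |
|---|---|---|
| White, law $s$ | $1/\max_\ell s_\ell$ | $(\sum_\ell s_\ell^2)^{-1/2}$ |
| White, uniform | $D$ | $\sqrt D$ |
| $f=1+\cos\omega$, uniform, $D=2$ | $4/3$ | $\big(32/(19+\sqrt{281})\big)^{1/2}\approx0.946$ |
| Any $f$, uniform, $D\to\infty$ | $D/\max f$ | $\sqrt D/\max f$ |

In the third row the threshold is below that of PCA on perfectly aligned data, because PCA makes no use of the shape of the spectrum. The last row shows that the factor $d_{\max}$ in formula (11) of [1] can be replaced by its square root.

## 6. CONCLUSIONS

For sublinear delays, $\sqrt c/\Gamma$ is the exact worst-case threshold for dimension reduction from the sample covariance, over signals with spectrum $f$. It is reached in polynomial time, and low-degree polynomials of the raw data cannot improve on it. The lower bounds concern generic phases, so they do not exclude gains from further structure such as sparsity. We have not determined the limiting overlap for fixed $D$, the behavior at $\beta=1$, or the threshold for $D$ proportional to $p$.

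## A. APPENDIX

### A.1. Preliminary estimates

Let $|\omega|$ denote the distance from $\omega$ to $2\pi\mathbb Z$. In both regimes,
$$w_m\le w_0\asymp\frac1D,\qquad\theta^2\asymp D,\qquad|\hat s(\omega)|\le\chi(\omega):=\min\Big\{1,\frac{c_1}{D|\omega|}\Big\}. \tag{8}$$
The second relation follows from (6) and $w_0\le\Gamma^2\le w_0\|f\|_\infty^2$. The third follows by summation by parts. Also $|\hat s(\omega)|^2=\sum_mw_me^{\mathrm im\omega}$, so $\sum_k|\hat s(\omega_k)|^2=pw_0$.

The energies $\alpha_\ell=\frac1n\sum_{i:d_i=\ell}a_i^2$ satisfy
$$E\|\alpha-\theta s\|_2^2\le3\theta^2/n. \tag{9}$$

We also use two standard facts [18]. A $q\times q'$ standard Gaussian matrix has norm at most $\sqrt q+\sqrt{q'}+x$, except with probability $e^{-x^2/2}$. For $q\ge q'$, its least singular value has mean at least $\sqrt q-\sqrt{q'}$.

Let $R_p^{(2)}$ and $\Gamma_p$ be defined like $R^{(2)}$ and $\Gamma$, with the integral replaced by the average over the $\omega_j$. Define the $p\times p$ matrix
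$$\mathcal K_{jk}=f_j\,|\hat s(\omega_j-\omega_k)|^2f_k/p .$$

**Lemma A.1.** *We have $\Gamma\ge\gamma$ and $\Gamma_p\sim\Gamma$. In (G), $\Gamma^2\sim w_0\|f\|_\infty^2$. Uniformly in $k\ge0$, the row sums of $\mathcal K^k$ are at most $O(1)\big((1+o(1))\Gamma^2\big)^k$.*

*Proof.* Let $v$ be a unit eigenvector for $\gamma$, and let $g=|\sum_\ell\sqrt{s_\ell}v_\ell e^{\mathrm i\ell\omega}|^2$. By Cauchy–Schwarz, $g=\sum_m\sqrt{w_m}y_me^{\mathrm im\omega}$ with $\|y\|\le1$. Hence $\Gamma^2\ge\int f^2g^2\ge(\int fg)^2=\gamma^2$.

Write $\mathcal K=UU^*$ with $U_{jm}=f_je^{\mathrm im\omega_j}\sqrt{w_m/p}$. Then $U^*U=W^{1/2}R_p^{(2)}W^{1/2}$, and row $j$ of $U$ has norm $f_j/\sqrt p$. So for $k\ge1$ the entries of $\mathcal K^k$ are at most $\|f\|_\infty^2\Gamma_p^{2k-2}/p$. In (F), the remaining claims follow because $R_p^{(2)}\to R^{(2)}$.

In (G), the numbers $\Gamma^2$ and $\Gamma_p^2$ and the row sums of $\mathcal K$ are all at most $w_0\|f\|_\infty^2$. For fixed $m$,
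$$w_0-w_m=\tfrac12\sum_\ell(s_\ell-s_{\ell+m})^2=O(D^{-2}).$$
Restrict (5) to $|m|\le m_0$. The lower limits of $\Gamma^2/w_0$ and $\Gamma_p^2/w_0$ are then at least the norm of a Toeplitz section with symbol $f^2$. These norms tend to $\|f\|_\infty^2$ as $m_0\to\infty$. ∎

**Lemma A.2.** *Let $X$ be a centered Hermitian Gaussian matrix of size $q\to\infty$, and put $\mathcal S(B)=E[XBX]$. Assume that*
$$v^2:=\sup_{\|B\|_F=1}E|\operatorname{tr}BX|^2=O(1/q),\qquad\sum_{k\ge0}\|\mathcal S^k(I)\|\le c_2 .$$
*Let $A$ be deterministic and Hermitian, with trace norm $O(1)$ and $\lambda_1(A)\ge1+\eta$ for a fixed $\eta>0$. Put $\delta=\eta/(5c_2)$. Then whp every Hermitian $M$ with $\|M-(A+X-\mathcal S(I))\|\le\delta$ satisfies $v_1(M)^*A\,v_1(M)\ge\delta$.*

*Proof.* Write $X=\sum_lg_lA_l$ with independent standard Gaussians $g_l$ and Hermitian $A_l$. Let $X_{\rm free}=\sum_lA_l\otimes\sigma_l$, where the $\sigma_l$ are free semicircular elements. For deterministic Hermitian $A_0$, Corollary 2.3 of [9] states that the upper spectral edges of $A_0+X$ and $A_0\otimes1+X_{\rm free}$ differ by
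$$O\big(v^{1/2}\|\mathcal S(I)\|^{1/4}(\log q)^{3/4}+vx\big),$$
except with probability $e^{-x^2}$. Here the difference is therefore $o(1)$ whp.

Realize $\sigma_l=b_l+b_l^*$ with creation operators on the full Fock space, so that $b_l^*b_{l'}=\delta_{ll'}$. Let $\Omega$ be the vacuum and $T=\sum_lA_l\otimes b_l$. Then $T^*(B\otimes1)T=\mathcal S(B)\otimes1$, and hence
$$X_{\rm free}-\mathcal S(I)\otimes1=1-(1-T)^*(1-T).$$
In particular, $\lambda_1(X-\mathcal S(I))\le1+o(1)$ whp.

Let $u=v_1(A)$ and $\zeta=\sum_{k\ge0}T^k(u\otimes\Omega)$. The terms lie in different levels of the Fock space. Therefore
$$\|\zeta\|^2\le c_2,\qquad\|(1-T)\zeta\|=1,\qquad\langle\zeta,(A\otimes1)\zeta\rangle=\sum_{k\ge0}u^*\mathcal S^k(A)u .$$
For unit vectors $y,z$ we have $z^*\mathcal S(yy^*)z=E|z^*Xy|^2\le v^2$. Thus $\|\mathcal S(A)\|=O(v^2)$. Since $\mathcal S$ is a positive map, the terms with $k\ge1$ total at most $c_2\|\mathcal S(A)\|=o(1)$ in absolute value.

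Testing on $\zeta$ now gives $\lambda_1(A+X-\mathcal S(I))\ge1+5\delta-o(1)$ whp. The quadratic form of this matrix at $v_1(M)$ is then at least $1+3\delta-o(1)$. The part $X-\mathcal S(I)$ contributes at most $1+o(1)$, which proves the claim. ∎

In the next two subsections we prove the following statement, which implies Theorem 4.1(a).

**(∗)** *If $\beta>1$, some fixed entry of the parameter list yields a projector $P$ of rank $O(D)$ for which $\|Ph\|^2$ is whp bounded below by a positive constant.*

### A.2. Proof of Theorem 4.1(a) for fixed delays

First use the true $f$ and $s$, and $t=1/(\sqrt{\beta c}\,\Gamma)$. Then $t^2c\Gamma^2=1/\beta$ and $t\theta\Gamma^2\to\sqrt\beta$. Condition on the amplitudes and delays. Split $Y=Y_0+Y_1$ into noise and signal, and put
$$X=\begin{pmatrix}0&Y_0\\Y_0^T&0\end{pmatrix},\qquad A=\begin{pmatrix}0&Y_1\\Y_1^T&0\end{pmatrix}.$$
Direct calculation gives $\mathcal S(I)=\operatorname{diag}(tF,\,I_n\otimes N)$. So (3) reads $M=A+X-\mathcal S(I)$, and we check the hypotheses of Lemma A.2.

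*Noise.* For a $p\times nD$ matrix $B$ with columns $B_{i\ell}$,
$$E|\langle Y_0,B\rangle|^2=\frac tn\sum_i\Big\|\sum_\ell\sqrt{s_\ell}\,C_\ell F^{1/2}B_{i\ell}\Big\|^2\le\frac{t\|f\|_\infty}n\|B\|_F^2 .$$
Hence $v^2=O(1/n)$.

Next, $\mathcal S$ maps $\operatorname{diag}(B_1,B_2)$ to $\operatorname{diag}(EY_0B_2Y_0^T,\,EY_0^TB_1Y_0)$. For circulant $B$, it follows that $\mathcal S^2$ maps $\operatorname{diag}(B,0)$ to $\operatorname{diag}(B',0)$, where
$$B'=\frac{t^2}n\sum_{\ell,\ell'}s_\ell s_{\ell'}\operatorname{tr}(FBC_{\ell-\ell'})\,FC_{\ell'-\ell}.$$
On the vector of eigenvalues of $B$, this map is $(t^2p/n)\mathcal K$. Since $t^2c\Gamma^2<1$, Lemma A.1 shows that $\mathcal S^k(\operatorname{diag}(I,0))$ decays geometrically, uniformly for large $n$. The same holds for $\operatorname{diag}(0,I)$, whose image is $\operatorname{diag}(tF,0)$.

*Signal.* The matrix $Y_1$ has rank less than $2D$. By (9), whp,
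$$Y_1Y_1^T=t\theta\sum_mw_mF^{1/2}C_mhh^TC_m^TF^{1/2}+o(1) \tag{10}$$
in operator norm. The measure $\sum_j|\hat h_j|^2\delta_{\omega_j}$ converges weakly to $f\,d\omega/2\pi$, because its Fourier coefficients converge. So the Gram matrix of the vectors $F^{1/2}C_mh$ tends to $R^{(2)}$. Consequently $\lambda_1(A)=\|Y_1\|\to\beta^{1/4}>1$, and $A$ has bounded trace norm.

*Conclusion.* Since $\|S\|=O(1)$ whp, all parameters $(\tilde t,\tilde f,\tilde s)$ in a small fixed neighborhood of $(t,f,s)$ give a matrix within $\delta$ of $M$. Let $(u,y)$ be its top eigenvector. Lemma A.2 gives $2u^TY_1y\ge\delta$, so $\|Y_1^Tu\|\ge\delta/2$. By (10), $|\langle F^{1/2}u,C_mh\rangle|$ is bounded below for some $|m|<D$.

After shrinking the neighborhood, the same holds with $\tilde F$ in place of $F$. The neighborhood contains an entry of the list. The output of that entry contains $C_{-m}\tilde F^{1/2}u$, which has bounded norm. This proves (∗). ∎

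### A.3. Proof of Theorem 4.1(a) for growing delays

First use the true $\psi$ and $t=\sqrt{D/(\beta c)}/\|\psi\|_{L^2}$. Put $\phi=\beta^{-1/4}\|f\|_\infty$. Since $Dw_0\to\|\psi\|_{L^2}^2$, Lemma A.1 gives
$$t^2cw_0\to1/\beta,\qquad t\theta w_0\phi\to\beta^{1/4}. \tag{11}$$
For fixed $K$ we have $b\to\infty$, $b/n\to0$ and $t\sqrt{b/n}=O(1)$. Let $h_B$ be the restriction of $\hat h$ to $B$. All estimates below are uniform in $B$.

**Step 1: block energies.** The Gram condition gives, for every $\omega$,
$$\sum_j|\hat h_j|^2\Big|\sum_{\ell<D}e^{\mathrm i\ell(\omega-\omega_j)}\Big|^2=O(D).$$
The inner sum has modulus at least $D/2$ when $|\omega-\omega_j|\le1/D$. Hence $\|h_B\|^2=O(1/D)$.

Call $B$ *good* if $\|h_B\|^2\ge\phi b/p$. Choose a closed interval in $(0,\pi)$ on which $f>\phi$. The energy of $h$ in this interval tends to the integral of $f$ over it. The blocks that are not good supply at most the integral of $\phi$, plus $o(1)$. So the total energy of the good blocks is bounded below.

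**Step 2: reduction to a Gaussian matrix.** In block $B$ the data form a $b\times n$ matrix $H+\mathsf E$, where $\mathsf E$ is standard complex Gaussian. Whp $\|H\|^2\le\|h_B\|^2\sum_ia_i^2=o(n)$. As $H$ has rank at most $b$ and is independent of $\mathsf E$, whp
$$\|\mathsf EH^*\|/n=O(\sqrt b\,\|H\|/n)=o(\sqrt{b/n}).$$

Next, $HH^*/n=\sum_\ell\alpha_\ell C_\ell h_Bh_B^*C_\ell^*$. By (9) and $D=o(n)$, whp $\|\alpha-\theta s\|_1=o(\theta)$. Since $t\theta\|h_B\|^2=O(1)$, the matrix $t\mathcal T(HH^*/n)$ is within $o(1)$ of
$$A=t\theta\sum_mw_mC_mh_Bh_B^*C_m^* .$$
This matrix is positive semidefinite and has trace $O(1)$.

Finally, let $G$ be a $b\times b$ GUE matrix with entries of unit variance. When $b\to\infty$ and $b/n\to0$, the spectra of $G/\sqrt b$ and of $\sqrt{n/b}\,(\mathsf E\mathsf E^*/n-I)$ converge in probability to the semicircle law, and their extreme eigenvalues converge to $\pm2$ [13, 19, 20]. Their ordered eigenvalues thus differ uniformly by $o(1)$. Both matrices are unitarily invariant, so we may give them the same Haar eigenbasis. They then differ by $o(1)$ in norm, whp.

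The map $\mathcal T$ is a contraction in operator norm. Put $X=t\mathcal T(G)/\sqrt n$. Its $\mathcal S(I)$ is exactly the diagonal matrix in (4), so whp
$$\|M_B-(A+X-\mathcal S(I))\|=o(1).$$
Moreover $v^2\le t^2/n=O(1/b)$ and $\|\mathcal S^k(I)\|\le\|\mathcal S(I)\|^k\le(t^2pw_0/n)^k$. By (11), $X$ satisfies the hypotheses of Lemma A.2.

**Step 3: the spike of a good block.** Put $\mu_j=|\hat h_j|^2\,1_{j\in B}$ and
$$[\mu,\nu]=\sum_{j,k}\mu_j\nu_k|\hat s(\omega_j-\omega_k)|^2 .$$
This form is positive semidefinite because $w\ge0$. Testing $A$ on $h_B$ gives $\lambda_1(A)\ge t\theta[\mu,\mu]/\|h_B\|^2$.

Let $\nu$ be the indicator of the frequencies within distance $b/\sqrt K$ of $B$. By (8), the sum of $|\hat s(\omega_k)|^2$ over $b/\sqrt K<|k|\le p/2$ is $O(pw_0/\sqrt K)$, with a constant independent of $K$. Therefore
$$[\mu,\nu]\ge\big(1-O(K^{-1/2})\big)pw_0\|h_B\|^2,\qquad[\nu,\nu]\le(1+2K^{-1/2})\,pw_0b .$$
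Since $[\mu,\mu]\ge[\mu,\nu]^2/[\nu,\nu]$, a good block has
$$\lambda_1(A)\ge\big(1-O(K^{-1/2})\big)\,t\theta w_0\phi .$$
By (11), we can fix $K$ so that this eventually exceeds $\beta^{1/8}$.

**Step 4: conclusion.** Step 2 also shows that $\|S_B-I\|=O(D^{-1/2})$ whp. If $\psi$ moves by $\varepsilon$ in $L^2$, then $s$ moves by at most $\varepsilon$ in $\ell^1$ and by at most $\varepsilon/\sqrt D$ in $\ell^2$. So moving $t/\sqrt D$ and $\psi$ by $\varepsilon$ changes $M_B$ by $O(\varepsilon)$, where we use Parseval's identity for the diagonal term.

Lemma A.2 therefore applies to all parameters in a fixed neighborhood. For each good block, whp $u=v_1(M_B)$ satisfies $u^*Au\ge\delta$. As $t\theta\|h_B\|^2=O(1)$ and $\sum_mw_m=1$, some $|m|<D$ satisfies
$$|\langle u,C_mh_B\rangle|\ge\delta'\|h_B\|,$$
where $\delta'>0$ is a constant.

One of the shifts $m'=\lfloor lD/J\rfloor$ has $|m+m'|\le D/J+1$. On $B$, the matrix $C_{m+m'}$ is within $2\pi K/J+o(1)$ of a scalar of modulus one. For a large fixed $J$, the projection of $h_B$ on $\mathcal V_B$ thus has norm at least $\delta'\|h_B\|/2$.

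Choose a list entry in the neighborhood with these $K$ and $J$. By Markov's inequality, the good blocks on which this conclusion fails have total energy $o(1)$ whp. Step 1 now gives (∗). ∎

### A.4. Proof of Theorem 4.2

Holding out $o(n)$ samples does not change $c$, so (∗) still holds.

**Fixed delays.** There are $O(\log p)$ candidates, and they are independent of $I_2$. By Chebyshev's inequality, whp all of them satisfy
$$v^TS_2(0)v=1+\theta\sum_\ell s_\ell\langle v,C_\ell h\rangle^2+o(1).$$
By Appendix A.2, some candidate has inner product bounded away from zero with $C_\ell h$, where $\ell$ is a most likely delay. The sum is therefore bounded below for the winner. It is also at most $\operatorname{ov}(h^{\rm est})^2$.

**Growing delays.** For $\tau\in\mathbb Z^{I_2}$ with all $|\tau_i|<2D$, split the matrix with columns $C_{\tau_i}^Tx_i/\sqrt{n'}$ into signal and noise, $H(\tau)+\mathsf E(\tau)$. We have $p/n'=O(\log D)$. A union bound over the at most $(4D)^{n'}$ alignments gives, whp,
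$$\max_\tau\|\mathsf E(\tau)\|=O(\sqrt{\log D}),\qquad\|H(\tau)\|_F^2=(1+o(1))\theta. \tag{12}$$

*The template.* Take $P$ from (∗), with $\|Ph\|^2\ge\delta$. Let $j\in I_1$ have the largest $|a_j|$, and take $k=d_j$. Whp $a_j^2\ge\theta\log n$. The template is $y=a_jPh+P\epsilon$, where $\epsilon$ is standard Gaussian and independent of $P$ and $a_j$. Whp $\|y\|^2=O(a_j^2+D)$. Since $\theta^2\asymp D$,
$$\|y\|^2\log D=O(a_j^2\theta). \tag{13}$$

Put $\rho(m)=\langle y,C_mh\rangle$. Whp, uniformly in $|m|<D$,
$$\rho(m)=a_j\langle Ph,C_mh\rangle+O(\sqrt{\log D}).$$
Hence $|\rho(0)|\ge\frac34\delta|a_j|$. The Gram condition gives $\sum_{|m|<D}\langle Ph,C_mh\rangle^2=O(1)$. So the set $\mathcal M=\{m:|m|<D,\ |\rho(m)|\ge\frac12\delta|a_j|\}$ has bounded size.

*Partial alignment.* For $i\in I_2$,
$$\langle C_\ell y,x_i\rangle=a_i\rho(d_i-\ell)+\langle C_\ell y,\epsilon_i\rangle .$$
Given $y$, with probability $1-o(1)$ all $D$ noise terms are at most $2\|y\|\sqrt{\log D}$ in absolute value. Suppose also that $|a_i|\ge c_3\sqrt\theta$, for a large constant $c_3\ge1$. Then (13) forces $d_i-\tau_i\in\mathcal M$.

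Given $y$, these events are independent over $i$ and have probability bounded below. By the pigeonhole principle, whp there are $m\in\mathcal M$ and a set $I_3\subset I_2$ with $|I_3|\asymp n'$, on which $d_i-\tau_i=m$ and $a_i^2\ge\theta$.

*A good candidate.* Let $g=C_mh$. The vector $z_i=\sqrt{n'}\,a_i1_{i\in I_3}/\sum_{i'\in I_3}a_{i'}^2$ satisfies $H(\tau)z=g$ and $\|z\|=O(\theta^{-1/2})$. By (12) and the definition of $Q$,
$$\|(I-Q)(H(\tau)+\mathsf E(\tau))\|\le\frac{\|H(\tau)\|_F}{\sqrt{\log D}}+\|\mathsf E(\tau)\|=o(\sqrt\theta).$$
Applying this to $z$, and using (12) again, gives $\|(I-Q)g\|=o(1)$.

Also $\|Q\mathsf E(\tau)\|_F^2=O(\log^2D)=o(\theta)$. So some $i\in I_3$ has $\|QC_{\tau_i}^T\epsilon_i\|=o(|a_i|)$, and its candidate is $\pm g+o(1)$.

*Selection.* Note that $\mathcal J(v)=\max_\tau\|(H(\tau)+\mathsf E(\tau))^Tv\|^2$. By (12), uniformly over unit vectors $v$,
$$\sqrt{\mathcal J(v)/\theta}\le\operatorname{ov}(v)+o(1).$$
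For the candidate just found, the choice $\tau_i=d_i-m$ gives $\mathcal J\ge(1-o(1))\theta$. Hence $\operatorname{ov}(h^{\rm est})\to1$. ∎

The bound (12) and the selection step use only $\theta\gg\log D$. Applied to all samples and all unit vectors, they show that exhaustive MisPCA is consistent in (G) for every $\beta>0$.

### A.5. Proof of Theorem 4.1(b)

**Lemma A.3.** *Let $\mathsf X=\Theta+\mathsf E$, where $\mathsf E$ is standard Gaussian and independent of $(\Theta,h)$. Let $(\Theta',h')$ be an independent copy of $(\Theta,h)$. Suppose that, for some fixed $\eta>0$,*
$$E\exp\big(\langle\Theta,\Theta'\rangle+\eta^2p\langle h,h'\rangle^2\big)\le e^{o(p)}. \tag{14}$$
*Then every projector $P$ of rank $o(p)$ computed from $\mathsf X$ satisfies $\max_m\|PC_mh\|\to0$ in probability.*

*Proof.* Add the observation $V=\eta\sqrt p\,hh^T+G$, where $G$ has independent standard Gaussian entries. Let $\mathbb P$ be the law of $(\mathsf X,V)$ and $\mathbb Q$ the law of pure noise. The left side of (14) equals $E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2$.

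Fix $\delta>0$ and put $P_m=C_m^TPC_m$. Let $\mathcal A$ be the event that $\max_m\|P_mVP_m\|\ge\eta\delta\sqrt p/2$. Under both laws $G$ is independent of $P$. So $\max_m\|P_mGP_m\|<\eta\delta\sqrt p/2$, except with probability exponentially small in $p$.

Thus $\mathbb Q(\mathcal A)$ is exponentially small, and Cauchy–Schwarz with (14) gives $\mathbb P(\mathcal A)\to0$. Under $\mathbb P$, outside the exceptional event, $\max_m\|PC_mh\|^2\ge\delta$ implies $\mathcal A$. ∎

Put $\rho_m=\langle h,C_mh'\rangle$ for $|m|<D$. For a real vector $y$, by (2), $\langle y,\rho\rangle$ has the law of $\sum_{0<j<p/2}z_j\cos\varphi_j$, where $z_j=2f_j|\sum_my_me^{\mathrm im\omega_j}|/Z$. Therefore
$$Ee^{\langle y,\rho\rangle}=\prod_jI_0(z_j),\qquad\sum_jz_j^2\le\frac{2p}{Z^2}\,y^TR_p^{(2)}y, \tag{15}$$
where $I_0(z)=Ee^{z\cos\varphi}\le e^{z^2/4}$ is the modified Bessel function.

The signal part of the data matrix is $\Theta=\sum_\ell\sqrt{n\alpha_\ell}\,C_\ell h\,u_\ell^T$, for orthonormal vectors $u_\ell\in\mathbb R^n$. Multiplying the data on the right by a Haar orthogonal matrix does not change $S$. We may therefore assume that $U=(u_\ell)$ is a Haar frame, independent of $h$ and $\alpha$.

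Condition on $\alpha$. By (9) and $D=o(n)$, we may assume $\|\alpha-\theta s\|_2=o(\theta\sqrt{w_0})$. Then, uniformly in $m$,
$$\sum_\ell\alpha_\ell\alpha_{\ell+m}=\theta^2w_m+o(1).$$

Realize $U$ as the polar factor of an $n\times D$ standard Gaussian matrix $G'$. Then $E[G'\mid U]=\mu U$ for a scalar $\mu\ge\sqrt n-\sqrt D$. Jensen's inequality gives $Ee^{\langle B,U\rangle}\le e^{\|B\|_F^2/2\mu^2}$ for every fixed $B$.

Now $\langle\Theta,\Theta'\rangle=\langle B,U\rangle$, where $B$ is independent of $U$ and $\|B\|_F^2=n^2\sum_{\ell,\ell'}\alpha_\ell\alpha_{\ell'}\rho_{\ell'-\ell}^2$. So for large $n$ the left side of (14) is at most
$$E\exp\big(\tfrac12\rho^T\Lambda\rho\big),\qquad\Lambda=n\theta^2W+3\eta^2pI .$$
Write $e^{\rho^T\Lambda\rho/2}=E_ge^{\langle\Lambda^{1/2}g,\rho\rangle}$ with $g$ standard Gaussian, and apply (15). This gives the bound
$$E_g\exp\Big(\frac p{2Z^2}\,g^T\Lambda^{1/2}R_p^{(2)}\Lambda^{1/2}g\Big).$$
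By Lemma A.1 and (6), the matrix $pZ^{-2}\Lambda^{1/2}R_p^{(2)}\Lambda^{1/2}$ has norm at most $\beta^2+3\eta^2\|f\|_\infty^2+o(1)$. For small $\eta$ this stays below a constant less than one. The matrix has size $2D-1$, so the expectation is $e^{O(D)}=e^{o(p)}$. Lemma A.3 completes the proof. ∎

### A.6. Proof of Theorem 4.3(a)

We use Theorem 2.2 of [15]. Suppose a random vector $\xi$ is observed in independent standard Gaussian noise, and $x$ is a scalar target. Then every polynomial $g$ of the observation, of degree at most $k$, satisfies
$$(E[gx])^2\le E[g^2]\sum_{l=0}^k\frac1{l!}\sum_{e_1,\dots,e_l}\operatorname{cum}(x,\xi_{e_1},\dots,\xi_{e_l})^2,$$
where $\operatorname{cum}$ is the joint cumulant. In [15] the target is a function of $\xi$, but replacing $x$ by $E[x\mid\xi]$ changes neither side.

Apply this to each entry of $hh^T$ and use Cauchy–Schwarz. Cumulants are multilinear, so their sums of squares are unchanged by passing to Fourier coordinates. It thus suffices to prove
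$$\Xi:=\sum_{u,v\in\mathbb Z_p}\sum_{\mathcal E}\big|\operatorname{cum}\big(\hat h_u\hat h_v,(\xi_{ij})_{(i,j)\in\mathcal E}\big)\big|^2=O(1/p).$$
Here $\xi_{ij}=a_ie^{-\mathrm id_i\omega_j}\hat h_j$, and $\mathcal E$ runs over multisets of at most $k$ pairs. The frequencies $0$ and $p/2$ contribute nothing.

**Step 1: nonzero terms come from walks.** Form a multigraph whose vertices are the samples $i$ and the classes $\{\pm j\}$ that occur. Its edges are the elements of $\mathcal E$, together with a root edge joining $\{\pm u\}$ and $\{\pm v\}$. The cumulant vanishes unless three conditions hold:

- the graph is connected, by independence;
- every sample has even degree, by the symmetry $a_i\mapsto-a_i$;
- $\hat h_j$ and $\hat h_{-j}$ occur equally often, by rotation of $\varphi_j$.

Pair the half-edges at each vertex, matching $j$ with $-j$ at frequency vertices. This splits the graph into closed trails. Two trails that share a vertex can be merged by exchanging partners there, while still matching $j$ with $-j$. By connectivity we reach a single trail.

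Each nonzero term therefore comes from a walk $(j_0,i_1,j_1,\dots,i_m,j_m)$ with $2m\le k$, through
$$u=-j_0,\qquad v=j_m,\qquad\mathcal E=\{(i_t,j_{t-1}),(i_t,-j_t):1\le t\le m\}.$$
Let $e\le k$ be the number of repeated visits, that is, $2m+1$ minus the number of distinct vertices.

**Step 2: the size of one cumulant.** A cumulant is a sum over partitions $\pi$ of the edges. Each term is $\pm(|\pi|-1)!$ times the product of the moments of the parts. If a vertex is visited once, partitions that separate its two edges contribute zero. Cutting the trail at all other visits leaves at most $\max(2e,1)$ arcs, and only partitions of these arcs contribute. Their coefficients have total absolute value at most $(2e)^{2e}$, with $0^0=1$.

In any such partition, the Fourier coefficients contribute at most $\prod_{t=0}^m(f_{j_t}/Z)$ in modulus. For a sample $i$, put
$$\Delta_i=\sum_{t:\,i_t=i}(\omega_{j_{t-1}}-\omega_{j_t}).$$
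If $i$ is visited once, it contributes $\theta|\hat s(\Delta_i)|$.

Suppose $i$ is visited $\nu\ge2$ times. Its Gaussian moments contribute at most $\theta^\nu(2\nu-1)!!\le\theta^\nu\nu^\nu$. In a nonzero term its edges lie in at most $\nu$ parts, whose frequency sums add up to $\Delta_i$. One of these sums is at distance at least $|\Delta_i|/\nu$ from $2\pi\mathbb Z$. By (8), the delay contributes at most $\nu\chi(\Delta_i)$.

The product of the factors $\nu^{\nu+1}$ over such samples is at most $(e+1)^{3e}$. Altogether,
$$|\operatorname{cum}|^2\le(2k)^{10e}\,\frac{\|f\|_\infty^2}{Z^2}\prod_{t=1}^m\frac{\theta^2f_{j_{t-1}}f_{j_t}}{Z^2}\prod_{i\text{ visited once}}|\hat s(\Delta_i)|^2\prod_{i\text{ revisited}}\chi(\Delta_i)^2. \tag{16}$$

**Step 3: summing over walks.** Describe the repetitions by $e$ *records*. At a step whose sample is visited again later, record the time of its next visit. At a step $t$ whose frequency class has already appeared, record a relation $j_t=\pm j_{t'}$ with $t'<t$. For given $m$ and $e$ there are at most $k^{2e}$ sets of records.

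Fix one set. The sample labels contribute a factor of at most $n$ per distinct sample. Assign this factor, and the kernel of that sample in (16), to the step of its last visit. The weight of step $t$ then depends only on $j_0,\dots,j_t$.

Call a step *regular* if its sample is visited once and it carries no record. Its weight is $(np\theta^2/Z^2)\mathcal K_{j_{t-1}j_t}$. Fix $\kappa\in(\beta^2,1)$. By Lemma A.1 and (6), a run of $l$ regular steps has total weight $O(\kappa^l)$, whatever its starting point.

There are at most $2e$ other steps. By (8), $\theta^2/Z^2=O(D/p^2)$ and $\sum_j\chi(\omega_j)^2=O(p/D)$. At a last visit, $\Delta_i+\omega_{j_t}$ is determined by the earlier frequencies. The weight of such a step, summed over $j_t$, is therefore bounded as follows, uniformly in the earlier frequencies.

| | $j_t$ free | $j_t$ prescribed by a record |
|---|---|---|
| Last visit of the sample | $O(1)$ | $O(D/p)$ |
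| Sample visited again later | $O(D/p)$ | $O(D/p^2)$ |

In every case, each record yields a factor $D/p$.

Sum from the end of the walk backwards, and finally over the $p$ values of $j_0$. There are at most $2e+1$ regular runs. For a constant $c_4$, we obtain
$$\Xi\le\frac{c_4}p\sum_{m\ge0}\kappa^m\sum_{e\ge0}\Big(\frac{c_4k^{12}D}p\Big)^e=O(1/p).\qquad∎$$

### A.7. Proof of Theorem 4.3(b)

We verify (14) for the raw data. Let $w_*$ be the least positive $w_m$, and put $\zeta=(\sum_mw_m\rho_m^2)^{1/2}\le1$. If $c\le\Gamma^2/2$, then eventually $\theta^2\le1/2$. Averaging over amplitudes and delays gives
$$E\big[e^{\langle\Theta,\Theta'\rangle}\mid h,h'\big]=\Big(\sum_mw_m(1-\theta^2\rho_m^2)^{-1/2}\Big)^n\le\exp\Big(\frac{n\theta^2\zeta^2}2+\frac{n\theta^4\zeta^4}{w_*}\Big).$$
Here we used $(1-x)^{-1/2}\le1+x/2+x^2$ on $[0,1/2]$.

We have $\rho_0^2\le\zeta^2/w_0$ and $\beta<1$. For small $\eta$ and large $n$, the left side of (14) is therefore at most
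$$E\exp\Big(p\Big[\frac{\zeta^2}{2\Gamma^2}+\frac{c\,\zeta^4}{w_*\Gamma^4}\Big]\Big). \tag{17}$$

Recall the product formula $I_0(x)=\prod_l(1+x^2/z_{0,l}^2)$, where the $z_{0,l}$ are the positive zeros of the Bessel function $J_0$. It shows that $\log I_0(\sqrt x)$ is concave. It also gives a constant $c_5=c_5(\Gamma)>0$ such that
$$\tfrac12\log I_0(2z/\Gamma)\le\frac{z^2}{2\Gamma^2}-c_5z^4,\qquad0\le z\le1.$$
For a unit vector $y$, concavity and (15) give
$$\log E\exp\big(pz\Gamma^{-2}\langle y,W^{1/2}\rho\rangle\big)\le\tfrac p2\log I_0(2z/\Gamma)+o(p).$$
The dimension of $\rho$ is fixed. Markov's inequality over arbitrarily fine finite nets of $y$ thus yields, for each $z\in[0,1]$,
$$\mathbb P(\zeta\ge z)\le\exp\Big(-p\Big[\frac{z^2}{2\Gamma^2}+c_5z^4\Big]+o(p)\Big).$$
Splitting $[0,1]$ into short intervals shows that (17) is at most $e^{o(p)}$ whenever
$$c\le c_0:=\min\{\Gamma^2/2,\ c_5w_*\Gamma^4\}.$$
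Lemma A.3 completes the proof. ∎
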